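\documentclass[12pt,a4paper,oneside]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\df}{\coloneqq}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\dZ}{\mathrm{d}_{\mathsf{Z}}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\her}{\widehat{\mathrm{er}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\exc}{\mathrm{ex}}

\numberwithin{equation}{section}

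\title[Corrected Rademacher rates for iterated random functions]
{Rademacher rates for iterated random functions: a counterexample and a short proof of the corrected bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{68W40, 68T10, 60J05}
\keywords{Empirical risk minimization, Iterated random function, Rademacher complexity, Symmetrization}

\begin{document}

\begin{abstract}
A recent theorem of Sandri\'c bounds the excess risk of approximate empirical risk minimization, trained on a contractive iterated random function, by four times the Rademacher complexity of the hypothesis class plus small error terms. We show that this statement is false, so it cannot be proved at its stated strength. It fails for every contraction coefficient in $(0,1)$, for a stationary chain on a finite set, and with any constant in place of four. We then give a short proof of a corrected theorem under the same assumptions and at the same confidence level. The corrected theorem contains the original statement when the contraction coefficient is zero, and its dependence on the Rademacher complexity is optimal up to a universal factor.
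\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Consider measurable spaces $\mathsf{X}$ of inputs and $\mathsf{Y}$ of outputs, a nonempty class $\HH$ of measurable maps $\mathsf{X}\to\mathsf{Y}$, and a measurable loss $\LL\colon\mathsf{Y}\times\mathsf{Y}\to[0,\infty)$. A learner sees $n$ input--output pairs and selects a hypothesis whose average loss on them is nearly minimal. For i.i.d.\ pairs, the Rademacher complexity of the class controls how far the expected loss of this hypothesis lies above the best one in $\HH$ (see \cite[Chapter 3]{MRT}). Sandri\'c \cite{San} studies the same question for dependent data of the following kind. Throughout, $\sfZ\subseteq\mathsf{X}\times\mathsf{Y}$ carries a complete separable metric $\dZ\le1$ for which both coordinate projections are Borel measurable.

\begin{definition}[Iterated random function]
Fix a measurable space $\Theta$, a measurable map $F\colon\sfZ\times\Theta\to\sfZ$, and i.i.d.\ $\Theta$-valued innovations $\{\vartheta_i\}_{i\ge1}$. The associated iterated random function is the Markov chain $Z_i\df F(Z_{i-1},\vartheta_i)$, $i\ge1$, whose initial state $Z_0$ is independent of the innovations.
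\end{definition}

The main result of \cite{San} asserts that, if $F$ contracts on average, the complexity term of the i.i.d.\ theory remains valid without change. \emph{We do not prove this assertion, because it is false} (Example \ref{EX1}). The reason is that a single innovation may influence $k$ consecutive observations. Its $k$ contributions to the sample error add up, whereas in the Rademacher average they carry independent signs and cancel down to order $\sqrt{k}$.

We prove instead that restoring this factor repairs the theorem (Theorem \ref{TM}), and that the repair is optimal up to a universal constant (Example \ref{EX2}). The proof consists of three short lemmas and uses no result of \cite{San}.

\section{Main results}\label{S2}

We first fix the setting, which is that of \cite{San}. Write $\Prob^\mu$ and $\EE^\mu$ when $Z_0$ has law $\mu$, and put $\LL_h(z)\df\LL(h(x),y)$ for $z=(x,y)$. There are two assumptions.

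\medskip
\begin{description}
\item[(A1)] Some measurable $\ell\colon\Theta\to[0,\infty)$ with $\ell_F\df\EE[\ell(\vartheta_1)]<1$ satisfies
$$\dZ(F(z,\theta),F(\bar z,\theta))\le\ell(\theta)\,\dZ(z,\bar z)\qquad\forall z,\bar z\in\sfZ,\ \theta\in\Theta.$$
\item[(A2)] For some $\ell_\HH>0$, every $\LL_h$, $h\in\HH$, takes values in $[0,\ell_\HH]$ and is $\ell_\HH$-Lipschitz.
\end{description}
\medskip

\noindent Under (A1), the transition kernel is a strict contraction for the $\mathrm{L}^1$-Wasserstein distance $\mathscr{W}$ on probability measures on $\sfZ$. This metric is complete \cite[Theorem 6.18]{Vil}, so the chain has a unique invariant law $\pi$. For $\bz=(z_0,\dots,z_{n-1})\in\sfZ^n$, set
$$\her_\bz(h)\df\frac1n\sum_{i=0}^{n-1}\LL_h(z_i),\qquad \er_\pi(h)\df\int_\sfZ\LL_h\,\mathrm{d}\pi,\qquad \opt_\pi(\HH)\df\inf_{h\in\HH}\er_\pi(h).$$
An $\varepsilon$-approximate empirical risk minimization ($\varepsilon$-ERM) algorithm is a map $\mathcal{A}^\varepsilon$ from samples to $\HH$ such that $\her_\bz(\mathcal{A}^\varepsilon(\bz))\le\inf_{h\in\HH}\her_\bz(h)+\varepsilon$. Its excess risk on the sample $\bZ\df(Z_0,\dots,Z_{n-1})$ is
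$$\exc_n\df\er_\pi(\mathcal{A}^\varepsilon(\bZ))-\opt_\pi(\HH)\in[0,\ell_\HH].$$
(If $\exc_n$ is not measurable, the probabilities below are inner probabilities.) With i.i.d.\ uniform signs $\{\sigma_i\}_{i\ge0}$ independent of the chain, the empirical and expected Rademacher complexities are
$$\hat\RR_{n,\bz}(\HH)\df\EE^\sigma\Big[\sup_{h\in\HH}\frac1n\sum_{i=0}^{n-1}\sigma_i\LL_h(z_i)\Big]\ge0,\qquad \RR_{n,\pi}(\HH)\df\EE^\pi[\hat\RR_{n,\bZ}(\HH)].$$
Finally, let $\Lambda\df\ell_\HH/(1-\ell_F)$. In this notation, \cite[Theorem 2.1]{San} claims that (A1) and (A2) imply, for all $\mu$ and $\varepsilon\in(0,1)$,
\begin{align}
\Prob^\mu\big(\exc_n<4\RR_{n,\pi}(\HH)+2\ell_\HH\ell_F^n\mathscr{W}(\mu,\pi)+4\varepsilon\big)&\ge1-2\e^{-2n\varepsilon^2/\Lambda^2},\label{C1}\\
\Prob^\pi\big(\exc_n<4\hat\RR_{n,\bZ}(\HH)+6\varepsilon\big)&\ge1-2\e^{-2n\varepsilon^2/\Lambda^2}.\label{C2}
\end{align}

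Our replacement for this claim is the following.

\begin{theorem}\label{TM}
Suppose that (A1) and (A2) hold. For all integers $n,k\ge1$, every initial law $\mu$, every $\varepsilon>0$ and every $\varepsilon$-ERM algorithm,
\begin{align}
\Prob^\mu\big(\exc_n<4\sqrt{3k-2}\,\RR_{n,\pi}(\HH)+3\ell_\HH\ell_F^{k+1}+4\varepsilon\big)&\ge1-2\e^{-2n\varepsilon^2/\Lambda^2},\label{T1}\\
\Prob^\mu\big(\exc_n<4\sqrt{3k-2}\,\hat\RR_{n,\bZ}(\HH)+3\ell_\HH\ell_F^{k+1}+6\varepsilon\big)&\ge1-2\e^{-2n\varepsilon^2/\Lambda^2}.\label{T2}
\end{align}
\end{theorem}

\noindent The choice $k=1$ gives \eqref{C1} and \eqref{C2} with one additional term, $3\ell_\HH\ell_F^2$. In particular, it proves both claims, with their exact constants, when $\ell_F=0$. No Wasserstein term is needed, and the empirical bound holds for every initial law.

For $n\ge2$, the choice $k=\lceil\log n/(1-\ell_F)\rceil$ makes the additional term at most $3\ell_\HH/n$. The price is a factor of order $\sqrt{\log n/(1-\ell_F)}$ in front of the complexity. The qualitative conclusion of \cite{San} also survives. If $\RR_{n,\pi}(\HH)\to0$, $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$, then the excess risk of $\varepsilon_n$-ERM tends to zero in probability: let $n\to\infty$ and then $k\to\infty$ in \eqref{T1}.

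We turn to two examples. The first disproves \eqref{C1} and \eqref{C2} for every positive value of $\ell_F$.

\begin{example}\label{EX1}
Fix $\lambda\in(0,1)$, integers $n\ge k\ge1$, and $0<a\le\lambda^{k-1}$. We construct a model with $\ell_F=\lambda$ and $\ell_\HH=1$ in which, along every trajectory,
\begin{equation}\label{CE}
\hat\RR_{n,\bZ}(\HH)\le\frac{a}{\sqrt k},\qquad\text{while}\qquad \exc_n=\frac a4\quad\text{for every $\varepsilon$-ERM with }\varepsilon<\frac a4.
\end{equation}

\emph{The chain.} Let the innovations be uniform on $\Theta\df\{1,\dots,4n\}$. Take $\mathsf{X}\df\Theta^k$, $\mathsf{Y}\df[0,1]$, $\LL(y,\bar y)\df|y-\bar y|$ and $\sfZ\df\mathsf{X}\times\{0\}$. We identify $\sfZ$ with $\Theta^k$, so that $\LL_h=h$. For distinct words $z=(z^1,\dots,z^k)$ and $\bar z$, put $\dZ(z,\bar z)\df\lambda^{m-1}$, where $m$ is the first position at which they differ. This is an ultrametric bounded by $1$. Define
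$$F(z,\theta)\df(\theta,z^1,\dots,z^{k-1}).$$
The map $F(\cdot,\theta)$ either moves the first disagreement one place to the right or deletes it. Hence (A1) holds with $\ell\equiv\lambda$, and for $k\ge2$ this is the exact Lipschitz constant. The law $\pi$ is uniform. If the letters of $Z_0$ are named $\vartheta_0,\dots,\vartheta_{1-k}$, then $Z_i=(\vartheta_i,\dots,\vartheta_{i-k+1})$ for all $i\ge0$.

\emph{The class.} Let $\HH$ consist of the functions
$$h_g(z)\df\frac ak\sum_{m=1}^kg(z^m),$$
where $g\colon\Theta\to[0,1]$ is either the constant $1/4$ or the indicator of a set of exactly $2n$ letters. These functions take values in $[0,a]$, and distinct words are at distance at least $\lambda^{k-1}\ge a$. Thus (A2) holds with $\ell_\HH=1$.

\emph{The excess risk.} The sample contains at most $n+k-1<2n$ distinct letters, so some indicator has empirical error $0$. The constant has empirical error $a/4>\varepsilon$, and therefore every $\varepsilon$-ERM selects an indicator. Every indicator has risk $a/2$, while the constant has risk $a/4$. So $\exc_n=a/4$.

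\emph{The complexity.} For $1-k\le t\le n-1$, let $T_t$ be the sum of those $\sigma_i$ with $0\le i<n$ and $t\le i<t+k$. It has at most $k$ terms, so $\EE^\sigma[T_t^+]=\frac12\EE^\sigma|T_t|\le\sqrt k/2$. For every $g$,
$$\sum_{i=0}^{n-1}\sigma_ih_g(Z_i)=\frac ak\sum_{t=1-k}^{n-1}g(\vartheta_t)T_t\le\frac ak\sum_{t=1-k}^{n-1}T_t^+.$$
Hence $\hat\RR_{n,\bZ}(\HH)\le\frac{a}{nk}\cdot2n\cdot\frac{\sqrt k}{2}=a/\sqrt k$, which proves \eqref{CE}.

\emph{The contradiction.} Take $\mu=\pi$, $k=1024$, $a=\lambda^{1023}$ and $\varepsilon=a/64$. The thresholds in \eqref{C1} and \eqref{C2} are then at most
$$\frac{4a}{32}+\frac{6a}{64}=\frac{7a}{32}<\frac a4=\exc_n.$$
So, for every $n\ge1024$, both left-hand sides equal $0$. Since $\varepsilon$ and $\Lambda=1/(1-\lambda)$ do not depend on $n$, the right-hand sides tend to $1$ as $n\to\infty$. \qed
\end{example}

The chain in this example is finite, irreducible and aperiodic. Taking $k$ larger and $\varepsilon$ smaller rules out any other constants in place of $4$ and $6$, even constants depending on $\ell_F$. Training on $Z_n,\dots,Z_{2n-1}$ changes nothing, by stationarity. An absolute value in the definition of $\hat\RR_{n,\bz}(\HH)$ would only double the first bound in \eqref{CE}.

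The same construction shows that Theorem \ref{TM} is sharp.

\begin{example}\label{EX2}
For $\lambda\in(0,1)$ and $r\in(0,1]$, put
$$\omega_\lambda(r)\df\min_{k\ge1}\big(\sqrt k\,r+\lambda^{k+1}\big).$$
For fixed $\lambda$, this is of order $r\sqrt{\log(1/r)}$ as $r\to0$. In every model with $\ell_\HH=1$, $\ell_F\le\lambda$ and $\RR_{n,\pi}(\HH)\le r$, the bound \eqref{T1} and the inequality $4\sqrt3<7$ give
$$\exc_n<7\,\omega_\lambda(r)+4\varepsilon$$
with the stated probability.

Conversely, let $k\ge1$ be the least integer with $\lambda^k\le\sqrt k\,r$, so that $\omega_\lambda(r)\le2\sqrt k\,r$. Put $a\df\sqrt k\,r/2$. Then $a\le\lambda^{k-1}$. This is clear for $k=1$, and otherwise minimality gives $\lambda^{k-1}>\sqrt{k-1}\,r\ge a$. For each $n\ge k$, Example \ref{EX1} now supplies a model with $\hat\RR_{n,\bZ}(\HH)\le r$ in which, surely,
$$\exc_n=a/4\ge\omega_\lambda(r)/16$$
for every $\varepsilon$-ERM with $\varepsilon<\omega_\lambda(r)/16$. \qed
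\end{example}

\section{Literature review}\label{S3}

The closest work is \cite{San}, from which we take the setting and the form of the bounds. The step that cannot be repaired lies in its Lemma 4.2, where the symmetrization proof of \cite[Theorem 3.3]{MRT} is applied to a stationary chain. That proof exchanges individual observations with those of an independent copy of the sample. For a Markov chain, such exchanges generally alter the joint law. Bounds for dependent data with one sign per observation and no multiplicative loss are also stated, in other settings, in \cite{Lau,Tru}. We use neither.

The established remedy is to symmetrize whole blocks. Alternating blocks go back to Bernstein. They were used for empirical processes of mixing sequences by Yu \cite{Yu}, and for Rademacher bounds by Mohri and Rostamizadeh \cite{MR}. Bertail and Portier \cite{BP} attach signs to the regeneration blocks of a Markov chain, and Hill \cite{Hil} studies blockwise symmetrization in high dimensions. Assumption (A1) implies neither mixing in total variation nor regeneration. We therefore couple blocks in mean distance, an idea found in Dedecker and Prieur \cite{DP}. The coupling itself, which feeds the same innovations to two initial states, is standard for iterated random functions \cite{DF,WS}.

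Lemma \ref{LEM1} is the known martingale argument for contractive chains; see \cite{DGW,DFan} and \cite[Lemma 4.1]{San}. Lemma \ref{LEM3}, with $\sqrt{2k}$ in place of $\sqrt{3k-2}$, also follows from Maurer's vector contraction inequality \cite{Mau}. Vector contraction is used to pass from block signs to individual signs in \cite{LRT}. Our direct proof loses nothing at $k=1$. It borrows the majority sign of a block from lower bounds in online learning \cite{BPS,RST}, and it ends with the classical fourth-moment proof of Khintchine's inequality.

Thus the individual tools are known. The contribution of this note is the counterexample, the corrected theorem with its matching lower bound, and the short arrangement of the proof. We are not aware of an earlier correction of \cite{San}.

\section{Proof of Theorem \ref{TM}}\label{S4}

Call $\Psi\colon\sfZ^n\to\mathbb{R}$ \emph{$c$-regular} if
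$$|\Psi(\bz)-\Psi(\bar\bz)|\le\frac{c\,\ell_\HH}{n}\sum_{i=0}^{n-1}\dZ(z_i,\bar z_i)\qquad\forall\bz,\bar\bz\in\sfZ^n.$$
Such a function is bounded and continuous, hence measurable. Assumption (A1) is used in the following form. If two trajectories $\{Z_m\}$ and $\{\bar Z_m\}$ are driven by the same innovations, and these are independent of $(Z_0,\bar Z_0)$, then
\begin{equation}\label{CP}
\EE[\dZ(Z_m,\bar Z_m)]\le\EE[\ell(\vartheta_1)\cdots\ell(\vartheta_m)]=\ell_F^m.
\end{equation}
We also use Hoeffding's lemma \cite{Hoe}: a centered random variable $V$ with values in an interval of length $b$ satisfies $\EE[\e^{sV}]\le\e^{s^2b^2/8}$ for all real $s$.

The first lemma handles the fluctuations and the initial law together.

\begin{lemma}\label{LEM1}
Let $\Psi$ be $c$-regular with $0<c\le4$, and let $0<\varepsilon\le\Lambda/4$. Then, for every $\mu$,
$$\Prob^\mu\big(\Psi(\bZ)\ge\EE^\pi[\Psi(\bZ)]+(c+1)\varepsilon\big)\le2\e^{-2n\varepsilon^2/\Lambda^2}.$$
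\end{lemma}

\begin{proof}
Let $f_i(z_0,\dots,z_i)$ be the mean of $\Psi$ when its first $i+1$ arguments are $z_0,\dots,z_i$ and the others are generated by running the chain from $z_i$. Under every $\Prob^\mu$, the sequence $f_i(Z_0,\dots,Z_i)$, $0\le i<n$, is a martingale ending at $\Psi(\bZ)$. By \eqref{CP}, changing the last argument $z_i$ changes $f_i$ by at most
$$\frac{c\,\ell_\HH}{n}(1+\ell_F+\ell_F^2+\cdots)=\frac{c\Lambda}{n}\eqqcolon b.$$
So the martingale starts at $f_0(Z_0)\le\int f_0\,\mathrm{d}\pi+b=\EE^\pi[\Psi(\bZ)]+b$, and each increment lies, given the past, in an interval of length $b$. Applying Hoeffding's lemma conditionally to each increment gives
$$\EE^\mu\big[\e^{s(\Psi(\bZ)-\EE^\pi[\Psi(\bZ)])}\big]\le\e^{sb+ns^2b^2/8},\qquad s>0.$$
Put $x\df2n\varepsilon^2/\Lambda^2$ and $s\df4\varepsilon/(b\Lambda)$. Then
$$sb\le1,\qquad ns^2b^2/8=x,\qquad s(c+1)\varepsilon=2x(1+1/c)\ge5x/2.$$
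By Markov's inequality, the probability $q$ in the statement is at most $\e^{1-3x/2}$. Since $q\le1$, we get $q\le q^{2/3}\le\e^{2/3}\e^{-x}\le2\e^{-x}$.
\end{proof}

Next, cut $\{0,\dots,n-1\}$ into the blocks $I_j\df\{0\le i<n:\lfloor i/k\rfloor=j\}$. Let $J_0$ and $J_1$ be the sets of even and of odd indices of nonempty blocks. With i.i.d.\ uniform signs $\tau_j$, define
$$G(\bz)\df\sup_{h\in\HH}\big(\er_\pi(h)-\her_\bz(h)\big),\qquad B_p(\bz)\df\EE^\tau\Big[\sup_{h\in\HH}\frac1n\sum_{j\in J_p}\tau_j\sum_{i\in I_j}\LL_h(z_i)\Big],$$
and $B\df B_0+B_1$. By (A2), $G$ is $1$-regular. So is $B$, because each coordinate occurs in only one of $B_0$ and $B_1$. The second lemma is a valid form of symmetrization for the chain.

\begin{lemma}\label{LEM2}
We have $\EE^\pi[G(\bZ)-2B(\bZ)]\le3\ell_\HH\ell_F^{k+1}$.
\end{lemma}

\begin{proof}
Extend the i.i.d.\ innovations to all integer times, and start the chain from $\pi$ at time $-k-1$. This does not change the law of $\bZ$. For each $j$, start another trajectory at time $(j-1)k-1$ from a point $\xi_j$, and drive it by the same innovations. Here the $\xi_j$ have law $\pi$ and are independent of each other and of everything else. For $i\in I_j$, let $\tilde Z_i$ be the state of the $j$-th trajectory at time $i$.

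Each $\tilde Z_i$ has law $\pi$. It has shared at least $k+1$ steps with $Z_i$, so $\EE[\dZ(Z_i,\tilde Z_i)]\le\ell_F^{k+1}$ by \eqref{CP}. As $G-2B$ is $3$-regular, it suffices to prove that $\EE[G(\tilde\bZ)]\le2\EE[B(\tilde\bZ)]$.

Put $U_j(h)\df\frac1n\sum_{i\in I_j}\LL_h(\tilde Z_i)$. This process depends only on $\xi_j$ and on the $\vartheta_t$ with $(j-1)k\le t<(j+1)k$. For fixed $p$, the processes $U_j$, $j\in J_p$, are therefore independent. Let $\{U_j'\}_{j\in J_p}$ be an independent copy of this family. Jensen's inequality, followed by the exchange of $U_j$ and $U_j'$ whenever $\tau_j=-1$, gives
\begin{align*}
\EE\Big[\sup_h\sum_{j\in J_p}\big(\EE[U_j(h)]-U_j(h)\big)\Big]
&\le\EE\Big[\sup_h\sum_{j\in J_p}\big(U_j'(h)-U_j(h)\big)\Big]\\
&=\EE\Big[\sup_h\sum_{j\in J_p}\tau_j\big(U_j'(h)-U_j(h)\big)\Big]\le2\EE[B_p(\tilde\bZ)].
\end{align*}
Since $G(\tilde\bZ)=\sup_h\sum_{j\in J_0\cup J_1}(\EE[U_j(h)]-U_j(h))$, adding the cases $p=0$ and $p=1$ finishes the proof.
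\end{proof}

The third lemma returns from one sign per block to one sign per observation.

\begin{lemma}\label{LEM3}
For every $\bz\in\sfZ^n$, we have $B(\bz)\le2\sqrt{3k-2}\,\hat\RR_{n,\bz}(\HH)$.
\end{lemma}

\begin{proof}
Put $S_j\df\sigma_{jk}+\dots+\sigma_{jk+k-1}$; this sum has $k$ terms even if $I_j$ is shorter. Fix $p$. For $j\in J_p$, let $\tau_j$ be the sign of $S_j$, with ties decided by independent fair coins. Then $\tau=\{\tau_j\}_{j\in J_p}$ consists of i.i.d.\ uniform signs.

If $i\in I_j$ with $j\in J_p$, symmetry among the terms of $S_j$ gives
$$\EE[\sigma_i\tau_j]=\EE[S_j\tau_j]/k=\EE|S_0|/k\eqqcolon\kappa,$$
and so $\EE[\sigma_i\mid\tau]=\kappa\tau_j$. For all other $i<n$, we have $\EE[\sigma_i\mid\tau]=0$. Conditioning on $\tau$ in the definition of $\hat\RR_{n,\bz}(\HH)$ and applying Jensen's inequality, we obtain
$$\hat\RR_{n,\bz}(\HH)\ge\kappa B_p(\bz).$$
By H\"older's inequality,
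$$k^3=(\EE[S_0^2])^3\le(\EE|S_0|)^2\,\EE[S_0^4]=\kappa^2k^2(3k^2-2k),$$
that is, $1/\kappa\le\sqrt{3k-2}$. Now sum over $p$.
\end{proof}

It remains to combine the three lemmas.

\begin{proof}[Proof of Theorem \ref{TM}]
If $\varepsilon>\Lambda/4$, then $\exc_n\le\ell_\HH<4\varepsilon$ and there is nothing to prove. So let $\varepsilon\le\Lambda/4$, and put
$$\delta\df3\ell_\HH\ell_F^{k+1},\qquad\Phi(\bz)\df G(\bz)+\inf_{h\in\HH}\her_\bz(h)-\opt_\pi(\HH).$$
The function $\Phi$ is $2$-regular, and the definition of $\varepsilon$-ERM gives $\exc_n\le\Phi(\bZ)+\varepsilon$. Moreover, $\EE^\pi[\inf_h\her_\bZ(h)]\le\opt_\pi(\HH)$, so Lemma \ref{LEM2} yields
$$\EE^\pi[\Phi(\bZ)-2B(\bZ)]\le\delta.$$
Apply Lemma \ref{LEM1} to $\Phi$ with $c=2$, and to $\Phi-2B$ with $c=4$. It shows that each of the inequalities
\begin{equation}\label{BL}
\exc_n<2\EE^\pi[B(\bZ)]+\delta+4\varepsilon,\qquad\exc_n<2B(\bZ)+\delta+6\varepsilon
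\end{equation}
holds with $\Prob^\mu$-probability at least $1-2\e^{-2n\varepsilon^2/\Lambda^2}$. By Lemma \ref{LEM3}, these imply \eqref{T1} and \eqref{T2}, respectively.
\end{proof}

\begin{remark}
The factor $\sqrt{3k-2}$ enters only through Lemma \ref{LEM3}. The quantity $B(\bZ)$ is itself determined by the sample, so the second inequality in \eqref{BL} is a data-dependent bound that is never worse than \eqref{T2}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BPS} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. In \emph{Conference on Learning Theory}, 2009.

\bibitem{BP} P.~Bertail and F.~Portier. Rademacher complexity for Markov chains: applications to kernel smoothing and Metropolis--Hastings. \emph{Bernoulli}, 25:3912--3938, 2019.

\bibitem{DFan} J.~Dedecker and X.~Fan. Deviation inequalities for separately Lipschitz functionals of iterated random functions. \emph{Stochastic Process. Appl.}, 125:60--90, 2015.

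\bibitem{DP} J.~Dedecker and C.~Prieur. Coupling for $\tau$-dependent sequences and applications. \emph{J. Theoret. Probab.}, 17:861--885, 2004.

\bibitem{DF} P.~Diaconis and D.~Freedman. Iterated random functions. \emph{SIAM Rev.}, 41:45--76, 1999.

\bibitem{DGW} H.~Djellout, A.~Guillin and L.~Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.}, 32:2702--2732, 2004.

\bibitem{Hil} J.~B.~Hill. Symmetrization for high dimensional dependent random variables. arXiv:2506.00547, 2025.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Lau} F.~Lauer. Uniform risk bounds for learning with dependent data sequences. arXiv:2303.11650, 2023.

\bibitem{LRT} \emph{Low-rank tensors for estimating multi-dimensional Markov models}. Preprint, arXiv:2612.42313.

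\bibitem{Mau} A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}, 2016.

\bibitem{MR} M.~Mohri and A.~Rostamizadeh. Rademacher complexity bounds for non-i.i.d.\ processes. In \emph{Advances in Neural Information Processing Systems 21}, 2008.

\bibitem{MRT} M.~Mohri, A.~Rostamizadeh and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem{RST} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning: random averages, combinatorial parameters, and learnability. In \emph{Advances in Neural Information Processing Systems 23}, 2010.

\bibitem{San} N.~Sandri\'c. Rademacher learning rates for iterated random functions. arXiv:2506.13946, 2025.

\bibitem{Tru} L.~V.~Truong. Generalization error bounds on deep learning with Markov datasets. In \emph{Advances in Neural Information Processing Systems 35}, 2022.

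\bibitem{Vil} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{WS} W.~B.~Wu and X.~Shao. Limit theorems for iterated random functions. \emph{J. Appl. Probab.}, 41:425--436, 2004.

\bibitem{Yu} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 22:94--116, 1994.

\end{thebibliography}

\end{document}
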